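\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\allowdisplaybreaks

\begin{document}

\title{Mean-Field Portfolio Liquidation with Semimartingale Strategies:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Fu, Horst and Xia on optimal liquidation with c\`adl\`ag semimartingale strategies and self-exciting order flow. A known change of variables removes the strategy from the integrators. The quadratic part of the resulting cost turns out to be an explicit sum of squares. This identity shows that the Riccati equations have global solutions, and completing the square gives the value function and the unique optimal strategy. We assume nonnegative constant coefficients with $\gamma_2>0$, $\beta>\alpha$ and $\gamma_2\rho+\lambda>\gamma_1\alpha$, and square integrable initial state and volatility. The original theorem also required the feedback parameter $\alpha$ to be sufficiently small when the investor is risk averse; we do not. If $\gamma_2\rho+\lambda<\gamma_1\alpha$ and the other assumptions hold, the value is $-\infty$.
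\end{abstract}

\section{Introduction}

Fix a horizon $T\in(0,\infty)$ and a Brownian motion $W$. Fu, Horst and Xia \cite{FHX} study the problem of minimizing
\[
\bE\left[\int_{[0,T]}\Big(Y_{s-}\,dZ_s+\frac{\gamma_2}{2}\,d[Z]_s+\sigma_s\,d[Z,W]_s\Big)+\int_0^T\lambda X_s^2\,ds\right]
\]
over square integrable c\`adl\`ag semimartingales $Z$, where
\begin{equation}\label{model}
\left\{\begin{aligned}
dX_s&=-dZ_s,\\
dY_s&=-\rho Y_s\,ds+\gamma_1\,dC_s+\gamma_2\,dZ_s+\sigma_s\,dW_s,\\
dC_s&=-(\beta-\alpha)C_s\,ds+\alpha\big(\bE[x_0]-\bE[X_s]\big)\,ds,
\end{aligned}\right.
\end{equation}
with $(X_{0-},Y_{0-},C_{0-})=(x_0,0,0)$ and $X_T=0$. Here $Z$ counts the shares an investor has sold, $X$ is the remaining position, and $Y$ is the transient price impact. The process $C$ is the expected flow of child orders set off by the investor's sales. The parameter $\alpha$ measures this feedback and $\lambda$ measures risk aversion.

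The main result of \cite{FHX} expresses the value function and the optimal strategy through a system of Riccati equations. Besides a standing assumption, it requires that either $\lambda=0$, or $\lambda\rho\gamma_2>0$ and $\alpha$ is sufficiently small. We prove the same conclusions by a shorter argument, which needs only the standing assumption and $\gamma_2>0$.

\subsection{Portfolio liquidation models}

The transient impact in \eqref{model} is that of Obizhaeva and Wang \cite{OW}. Semimartingale strategies were admitted in such models by Lorenz and Schied \cite{LS} and G\^arleanu and Pedersen \cite{GP}, and later by Ackermann et al.\ \cite{AKU1} and Horst and Kivman \cite{HK}. The child order dynamics come from the Hawkes model of \cite{FHX1}. We refer to \cite{FHX} for the economic background.

The work closest to ours in method is that of Ackermann, Kruse and Urusov \cite{AKU2}. They observed that the \emph{hidden deviation}, a multiple of $X+Y/\gamma_2$, does not jump. Taking it as the state and the impact as the control, they obtained a standard linear-quadratic problem. We borrow this change of variables, together with the representation of the trading cost through $Y^2$, earlier forms of which appear in Fruth et al.\ \cite{FSU}. Cheng, Fu and Xia \cite{CFX} use the same variable on an infinite horizon with regime switching. Nutz and Voss \cite{NV} solve an Obizhaeva--Wang problem with semimartingale strategies by a Hilbert space argument. The models in \cite{AKU2,CFX,NV} have no child orders.

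\subsection{Contributions to the control problem}

With child orders, the change of variables leaves a running cost that is indefinite in general, so the Riccati equation could a priori blow up. This is the main difficulty. In \cite{FHX} it is handled by shifting the unknown by a matrix with a free parameter, which is then chosen so that an existence theorem of Kohlmann and Tang applies. The choice takes three cases with discriminant estimates for small $\alpha$, and a further argument for $\lambda=0$. The verification then expands the candidate value function along a general semimartingale and cancels the jump terms. We are not aware of another proof.

Our new ingredient is the identity \eqref{sos}. It writes the quadratic part of the cost, \emph{integrated over time}, as a sum of squares whose weights are nonnegative by the standing assumption. One identity covers both Riccati equations and all parameter values, so we need no case distinction, no expansion in $\alpha$ and no outside existence theorem. In the new variables the verification involves only continuous states.

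The remaining ideas are classical, and we prove what we use. Separating the mean from the centered state is standard in mean-field linear-quadratic control; see Yong \cite{Yong}. Solving a Riccati equation by its linear Hamiltonian system, and excluding singularities by positivity of the quadratic functional, goes back to Jacobi and Radon; see Reid \cite{Reid} and Kratz \cite{Kratz}. Stochastic and mean-field results linking convexity to Riccati equations are due to Sun, Li and Yong \cite{SLY} and Sun \cite{Sun}. In an execution game, Fiechtner and Blanchet \cite{FB} exclude blow-up of a different Riccati equation under a no-price-manipulation assumption.

Section \ref{sec-main} states the problem and the theorem. Section \ref{sec-ric} solves the Riccati equations, Section \ref{sec-ver} verifies optimality, and Section \ref{sec-con} concludes.

\medskip
\textbf{Notation.} A dot denotes a time derivative. For an integrable random vector $\xi$ we write $\bar\xi=\bE[\xi]$ and $\hat\xi=\xi-\bar\xi$. If $\xi$ is square integrable with law $\mu$, then $\bar\mu=\bar\xi$ and $\mathrm{Var}(\mu)(A)=\bE[\hat\xi^\top A\hat\xi]$. Theorem and equation numbers of \cite{FHX} refer to its arXiv version.

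\section{Model and main results}\label{sec-main}

We work with a filtration $(\mathcal F_s)_{s\in[0,T]}$ that satisfies the usual conditions and in which $W$ is a Brownian motion. An example is the augmented filtration generated by $W$ and an independent initial position $x_0$. Put
\[
\kappa:=\beta-\alpha,\qquad a_\theta:=\gamma_2\rho-\gamma_1\theta+\lambda,\qquad \tilde a:=a_0,\qquad a:=a_\alpha .
\]
The \textbf{standing assumption} of \cite{FHX} is the following.
\begin{enumerate}
\item The constants $\gamma_1,\gamma_2,\alpha,\beta,\rho,\lambda$ are nonnegative.
\item We have $\kappa>0$ and $a>0$. In particular $\tilde a\ge a>0$.
\item The variable $x_0$ is square integrable and independent of $W$, and $\sigma$ is progressively measurable with $\bE\int_0^T\sigma_s^2\,ds<\infty$.
\end{enumerate}
Throughout we also assume $\gamma_2>0$, since the formulas in the theorem divide by $\gamma_2$.

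\subsection{The optimization problem}

Let $\cX=(X,Y,C)^\top$. Fix $t\in[0,T)$ and a square integrable $\mathcal F_t$-measurable initial state $\cX_{t-}$ with law $\mu$. The set $\mathscr A_t$ of admissible strategies consists of the c\`adl\`ag semimartingales $Z$ on $[t,T]$, with $Z_{t-}=0$, such that
\[
\bE\big[[Z]_T\big]<\infty,\qquad \bE\Big[\sup_{t\le s\le T}Z_s^2\Big]<\infty,\qquad X_T=0 .
\]
The cost and the value function are
\[
J(t,Z)=\bE\left[\int_{[t,T]}\Big(Y_{s-}\,dZ_s+\frac{\gamma_2}{2}\,d[Z]_s+\sigma_s\,d[Z,W]_s\Big)+\int_t^T\lambda X_s^2\,ds\right],
\qquad V(t,\cX_{t-})=\inf_{Z\in\mathscr A_t}J(t,Z),
\]
where the jumps at $t$ and $T$ are included in the first integral. In matrix form, \eqref{model} reads
\begin{equation}\label{state}
d\cX_s=\big(\mathcal H\cX_s+\overline{\mathcal H}\bar\cX_s+\mathcal G\big)\,ds+\mathcal D_s\,dW_s+\mathcal K\,dZ_s,
\end{equation}
with $\mathcal G=\alpha\bar x_0(0,\gamma_1,1)^\top$, $\mathcal D_s=(0,\sigma_s,0)^\top$, $\mathcal K=(-1,\gamma_2,0)^\top$ and
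\[
\mathcal H=\begin{pmatrix}0&0&0\\0&-\rho&-\gamma_1\kappa\\0&0&-\kappa\end{pmatrix},\qquad
\overline{\mathcal H}=\begin{pmatrix}0&0&0\\-\alpha\gamma_1&0&0\\-\alpha&0&0\end{pmatrix}.
\]

\subsection{The value function}

The value function has four coefficients $A,B,D,F$. The equations for $A$ and $B$ are the cases $\theta=0$ and $\theta=\alpha$ of a single system, in which $\kappa$ is held fixed. Its unknown is a symmetric $3\times3$ matrix function $R$ with
\begin{equation}\label{relations}
R_{11}=\gamma_2R_{12},\qquad R_{12}=\gamma_2R_{22}+\tfrac12,\qquad R_{13}=\gamma_2R_{23}.
\end{equation}
Define the row vector $I=(I_1,I_2,I_3)$ by
\begin{equation}\label{I}
\begin{aligned}
I_1&=\Big(\frac{\gamma_1\theta}{\gamma_2}-\rho\Big)R_{11}+\theta R_{13}+\frac{\gamma_1\theta}{2}-\lambda,\qquad I_2=\frac{I_1+a_\theta}{\gamma_2},\\
I_3&=\Big(\frac{\gamma_1\theta}{\gamma_2}-\rho\Big)R_{13}+\theta R_{33}+\frac{\gamma_1\kappa}{2}.
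\end{aligned}
\end{equation}
The system is
\begin{equation}\label{R}
\left\{\begin{aligned}
\dot R_{11}&=2\theta\Big(\frac{\gamma_1}{\gamma_2}R_{11}+R_{13}\Big)-\lambda+\frac{I_1^2}{a_\theta}, & R_{11,T}&=\frac{\gamma_2}{2},\\
\dot R_{13}&=\kappa\Big(\frac{\gamma_1}{\gamma_2}R_{11}+R_{13}\Big)+\theta\Big(\frac{\gamma_1}{\gamma_2}R_{13}+R_{33}\Big)+\frac{I_1I_3}{a_\theta},\quad & R_{13,T}&=0,\\
\dot R_{33}&=2\kappa\Big(\frac{\gamma_1}{\gamma_2}R_{13}+R_{33}\Big)+\frac{I_3^2}{a_\theta}, & R_{33,T}&=0.
\end{aligned}\right.
\end{equation}
\begin{itemize}
\item We write $(A,I^A)$ for $(R,I)$ when $\theta=0$, and $(B,I^B)$ when $\theta=\alpha$.
\item The $\mathbb R^3$-valued function $D$ satisfies $D_2=D_1/\gamma_2$, $D_T=0$ and the linear system
\begin{equation}\label{D}
\left\{\begin{aligned}
\dot D_1&=\alpha\Big(\frac{\gamma_1}{\gamma_2}D_1+D_3\Big)-2\alpha\bar x_0\Big(\frac{\gamma_1}{\gamma_2}B_{11}+B_{13}\Big)+\frac{2I^DI^B_1}{a},\\
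\dot D_3&=\kappa\Big(\frac{\gamma_1}{\gamma_2}D_1+D_3\Big)-2\alpha\bar x_0\Big(\frac{\gamma_1}{\gamma_2}B_{13}+B_{33}\Big)+\frac{2I^DI^B_3}{a},
\end{aligned}\right.
\end{equation}
where $2I^D=\big(\frac{\gamma_1\alpha}{\gamma_2}-\rho\big)D_1+\alpha D_3-\gamma_1\alpha\bar x_0$.
\item The process $F$ is $F_t=\bE\big[\int_t^Tf_s\,ds\,\big|\,\mathcal F_t\big]$, where
\begin{equation}\label{F}
f=\sigma^2\,\frac{2A_{11}-\gamma_2}{2\gamma_2^2}+\alpha\bar x_0\Big(\frac{\gamma_1}{\gamma_2}D_1+D_3\Big)-\frac{(I^D)^2}{a}.
\end{equation}
In the Brownian filtration this is the solution of the BSDE $-dF_s=f_s\,ds-Z^F_s\,dW_s$, $F_T=0$.
\end{itemize}

\begin{remark}
After substituting \eqref{I}, these are equations (2.14)--(2.17) of \cite{FHX}, and $I^A,I^B,I^D$ are the processes so named there. We have corrected one misprint. In the equation for $D_1$ in (2.16), the factor $2\gamma_2I^B_1$ is printed with $\alpha\gamma_2B_{13}$ in place of $2\alpha\gamma_2B_{13}$. The verification argument of \cite{FHX} uses the correct factor.
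\end{remark}

\subsection{The main result}

\begin{theorem}\label{main}
Let the standing assumption hold and let $\gamma_2>0$. Then $A$, $B$ and $D$ exist and are unique on $[0,T]$. For every $t\in[0,T)$ and every square integrable $\mathcal F_t$-measurable initial state with law $\mu$, the following holds.
\begin{itemize}
\item[i)] The value depends on the initial state only through $\mu$:
\begin{equation}\label{value}
V(t,\cX_{t-})=\mathrm{Var}(\mu)(A_t)+\bar\mu^\top B_t\bar\mu+D_t^\top\bar\mu+\bE[F_t].
\end{equation}
\item[ii)] There is a unique optimal strategy $\widetilde Z$. It can jump only at $t$ and $T$, where
\begin{equation}\label{opt1}
\Delta\widetilde Z_t=-\frac{I^A_t}{\tilde a}(\cX_{t-}-\bar\mu)-\frac{I^B_t\bar\mu+I^D_t}{a},\qquad \Delta\widetilde Z_T=X_{T-}.
\end{equation}
On $(t,T)$ it satisfies
\begin{equation}\label{opt2}
d\widetilde Z_s=-\left(\frac{(\dot I^A_s+I^A_s\mathcal H)\hat\cX_s}{\tilde a}
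+\frac{\dot I^B_s\bar\cX_s+\dot I^D_s+I^B_s\big((\mathcal H+\overline{\mathcal H})\bar\cX_s+\mathcal G\big)}{a}\right)ds-\frac{I^A_s\mathcal D_s}{\tilde a}\,dW_s .
\end{equation}
\end{itemize}
\end{theorem}

This contains \cite[Theorem 2.3]{FHX}, because both alternatives assumed there imply $\gamma_2>0$. For $\lambda\rho\gamma_2>0$ this is immediate, and for $\lambda=0$ it follows from $a>0$.

\section{Wellposedness of the Riccati equation}\label{sec-ric}

Fix $\theta\in\{0,\alpha\}$ and set $e_1=(1,0)^\top$, $v=(\gamma_1/\gamma_2,1)^\top$ and
\[
M_\theta=-v\,(\theta,\kappa)\in\mathbb R^{2\times2},\qquad b_\theta=\theta v-\rho e_1,\qquad
\ell_\theta=\Big(\frac{\gamma_1\theta}{2}-\lambda,\ \frac{\gamma_1\kappa}{2}\Big)^\top,\qquad
P=\begin{pmatrix}R_{11}&R_{13}\\R_{13}&R_{33}\end{pmatrix}.
\]
Then $k:=Pb_\theta+\ell_\theta=(I_1,I_3)^\top$, and the three lines of \eqref{R} are the entries of
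\begin{equation}\label{ric}
\dot P+M_\theta^\top P+PM_\theta+\lambda e_1e_1^\top=\frac1{a_\theta}(Pb_\theta+\ell_\theta)(b_\theta^\top P+\ell_\theta^\top),\qquad P_T=\frac{\gamma_2}{2}e_1e_1^\top .
\end{equation}

\begin{theorem}\label{thm-ric}
Under the assumptions of Theorem \ref{main}, equation \eqref{ric} has a unique solution on $[0,T]$ for each $\theta\in\{0,\alpha\}$. The solution is smooth and symmetric.
\end{theorem}

The running cost that belongs to \eqref{ric} is, for $\zeta=(h,c)^\top\in\mathbb R^2$ and $u\in\mathbb R$,
\begin{equation}\label{L}
L_\theta(\zeta,u):=\lambda(h-u)^2-\gamma_2u\,e_1^\top(M_\theta\zeta+b_\theta u)=a_\theta u^2+2u\,\ell_\theta^\top\zeta+\lambda h^2 .
\end{equation}
It can be negative. The next lemma shows that the total cost from the zero state is nevertheless positive.

\begin{lemma}\label{positive}
Under the assumptions of Theorem \ref{main}, let $t<T$, let $u$ be a bounded measurable function on $[t,T]$, and let $\zeta=(h,c)^\top$ solve $\dot\zeta=M_\theta\zeta+b_\theta u$, $\zeta_t=0$. Then
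\[
Q_\theta(u):=\frac{\gamma_2}{2}h_T^2+\int_t^TL_\theta(\zeta_s,u_s)\,ds>0
\]
unless $u=0$ almost everywhere.
\end{lemma}

\begin{proof}
Put $n=h-u$, which plays the role of the inventory. The state equation becomes
\begin{equation}\label{hc}
\dot c+\kappa c=-\theta n,\qquad \gamma_2(\dot h+\rho h)=\gamma_2\rho n+\gamma_1\dot c .
\end{equation}
Since $L_\theta=\lambda n^2-\gamma_2u\dot h$ and $h_T^2=2\int_t^Th\dot h\,ds$, we have
\begin{equation}\label{Q}
Q_\theta(u)=\int_t^Tn\,(\gamma_2\dot h+\lambda n)\,ds .
\end{equation}
Define $q$ and $p$ by
\[
\ddot q+(\rho+\kappa)\dot q+\rho\kappa q=n,\qquad q_t=\dot q_t=0,\qquad p=\dot q+\kappa q,
\]
so that $n=\dot p+\rho p$ and $p_t=0$. Then
\[
c=-\theta(\dot q+\rho q),\qquad \gamma_2h=\gamma_2\rho p-\gamma_1\theta\dot q,
\]
because the right-hand sides solve \eqref{hc} and vanish at $t$. Using $\ddot q=\dot p-\kappa\dot q$, we get
\begin{equation}\label{split}
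\gamma_2\dot h+\lambda n=a_\theta\dot p+\lambda\rho p+\gamma_1\theta\kappa\dot q .
\end{equation}
Each of $\dot p$, $p$ and $\dot q$, multiplied by $n$, is a square plus a derivative:
\[
n\dot p=\dot p^2+\frac\rho2\frac{d}{ds}p^2,\qquad
np=\rho p^2+\frac12\frac{d}{ds}p^2,\qquad
n\dot q=(\rho+\kappa)\dot q^2+\frac12\frac{d}{ds}\big(\dot q^2+\rho\kappa q^2\big).
\]
Hence
\begin{equation}\label{sos}
Q_\theta(u)=\int_t^T\Big(a_\theta\dot p^2+\lambda\rho^2p^2+\gamma_1\theta\kappa(\rho+\kappa)\dot q^2\Big)ds
+\frac{(a_\theta+\lambda)\rho}{2}\,p_T^2+\frac{\gamma_1\theta\kappa}{2}\big(\dot q_T^2+\rho\kappa q_T^2\big).
\end{equation}
All weights are nonnegative, and $a_\theta>0$. So $Q_\theta(u)\ge0$, and equality forces $p=0$. In that case $q=0$, so $h=0$ and $u=h-n=0$ almost everywhere.
\end{proof}

\begin{remark}
Identity \eqref{split} splits the map $n\mapsto\gamma_2\dot h+\lambda n$ into three systems, each passive in the sense of Willems \cite{Willems}. This explains the choice of $p$ and $q$.
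\end{remark}

\begin{proof}[Proof of Theorem \ref{thm-ric}]
We drop the index $\theta$ on $M,b,\ell$. For $z\in\mathbb R^2$, consider the linear system with constant coefficients
\begin{equation}\label{ham}
\dot\zeta=M\zeta+bu,\qquad \dot\pi=-M^\top\pi-\ell u-\lambda e_1e_1^\top\zeta,\qquad u:=-\frac{b^\top\pi+\ell^\top\zeta}{a_\theta},
\end{equation}
and terminal values $\zeta_T=z$, $\pi_T=\frac{\gamma_2}{2}e_1e_1^\top z$. Its solution has the form $\zeta_s=\Phi_sz$, $\pi_s=\Psi_sz$ with smooth $2\times2$ matrix functions $\Phi,\Psi$ on $[0,T]$. Along any solution,
\[
\frac{d}{ds}\,\zeta^\top\pi=u\,b^\top\pi-u\,\ell^\top\zeta-\lambda(e_1^\top\zeta)^2=-L_\theta(\zeta,u).
\]
Suppose that $\Phi_tz=0$ for some $t<T$. Integrating over $[t,T]$ gives $Q_\theta(u)=\zeta_t^\top\pi_t=0$. By Lemma \ref{positive}, $u=0$ on $[t,T]$. Thus $\zeta=0$ on $[t,T]$, and $z=\zeta_T=0$. So $\Phi_t$ is invertible for all $t\in[0,T]$.

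Put $P=\Psi\Phi^{-1}$, which has the required terminal value. Differentiating $\pi=P\zeta$ and using \eqref{ham}, we find
\[
\big(\dot P+M^\top P+PM+\lambda e_1e_1^\top\big)\zeta=-(Pb+\ell)u=\frac{1}{a_\theta}(Pb+\ell)(b^\top P+\ell^\top)\zeta .
\]
As $z$ varies, $\zeta_s$ ranges over $\mathbb R^2$, so $P$ solves \eqref{ric}. The solution is unique because the equation is locally Lipschitz. Since $P^\top$ is also a solution, $P$ is symmetric.
\end{proof}

Theorem \ref{thm-ric} and \eqref{relations} determine $A$ and $B$. The linear system \eqref{D} then has a unique solution, and $f$ is integrable. From now on we write $P^\theta$ and $k^\theta$ to show the dependence on $\theta$.

\section{The verification theorem}\label{sec-ver}

Following \cite{AKU2}, we use the variables
\[
U=Y/\gamma_2,\qquad H=X+U,\qquad \xi=(H,C)^\top .
\]
The terms in $dZ$ cancel in $dH$, and \eqref{model} gives $d\xi_s=(\dot C_sv-\rho U_se_1)\,ds+\gamma_2^{-1}\sigma_se_1\,dW_s$. In particular $\xi$ is continuous, and $\xi_t=\xi_{t-}$ does not depend on the strategy. With $g=\alpha\bar x_0v$, the last two equations of \eqref{model} are equivalent to
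\begin{equation}\label{reduced}
\dot{\bar\xi}=M_\alpha\bar\xi+b_\alpha\bar U+g,\qquad
d\hat\xi_s=(M_0\hat\xi_s+b_0\hat U_s)\,ds+\frac{\sigma_s}{\gamma_2}e_1\,dW_s,\qquad U=H-X .
\end{equation}
For $Z\in\mathscr A_t$ the process $X=X_{t-}-Z$ satisfies $\bE[\sup X^2]<\infty$. These linear equations then have a unique solution, and $\bE[\sup(|\xi|^2+U^2)]<\infty$.

Put $\delta=(D_1,D_3)^\top$. By \eqref{relations}, \eqref{I} and $D_2=D_1/\gamma_2$,
\begin{equation}\label{dictionary}
\cX^\top R\cX=\xi^\top P^\theta\xi-\frac{\gamma_2}{2}U^2,\qquad I\cX=(k^\theta)^\top\xi+a_\theta U,\qquad D^\top\cX=\delta^\top\xi .
\end{equation}
These identities are algebraic, so they also hold for $(\bar\cX,\bar\xi,\bar U)$ and for $(\hat\cX,\hat\xi,\hat U)$.

\begin{proposition}\label{squares}
Under the assumptions of Theorem \ref{main}, let $V^*$ denote the right-hand side of \eqref{value}. For every $Z\in\mathscr A_t$,
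\[
J(t,Z)=V^*+\bE\int_t^T\left(\frac{(I^A_s\hat\cX_s)^2}{\tilde a}+\frac{(I^B_s\bar\cX_s+I^D_s)^2}{a}\right)ds .
\]
\end{proposition}

\begin{proof}
Every $dW$-integral below has an integrand $G\sigma$ with $\bE[\sup G^2]<\infty$. The Cauchy--Schwarz inequality gives $\bE[(\int_t^TG^2\sigma^2\,ds)^{1/2}]<\infty$, so the integral is a martingale by the Burkholder--Davis--Gundy inequality.

\emph{Step 1. Removing $Z$ from the cost.} Since $dU=dH+dZ$,
\[
d[U]_s=d[Z]_s+\frac{2\sigma_s}{\gamma_2}\,d[Z,W]_s+\frac{\sigma_s^2}{\gamma_2^2}\,ds .
\]
We insert this into $d(U^2)=2U_-\,dU+d[U]$ and use $U_T=H_T$, which holds because $X_T=0$. This yields
\[
\int_{[t,T]}\Big(Y_{s-}\,dZ_s+\frac{\gamma_2}{2}\,d[Z]_s+\sigma_s\,d[Z,W]_s\Big)
=\frac{\gamma_2}{2}\big(H_T^2-U_{t-}^2\big)-\gamma_2\int_t^TU_{s-}\,dH_s-\int_t^T\frac{\sigma_s^2}{2\gamma_2}\,ds .
\]
The right-hand side is integrable, so $J$ is well defined. Add $\int_t^T\lambda(H-U)^2\,ds$, split each variable into its mean and its centered part, and take expectations. The mixed terms vanish, and \eqref{reduced} and the definition \eqref{L} give
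\begin{equation}\label{J}
J(t,Z)=\frac{\gamma_2}{2}\bE\big[\hat H_T^2+\bar H_T^2-U_{t-}^2\big]
+\bE\int_t^T\Big(L_0(\hat\xi,\hat U)+L_\alpha(\bar\xi,\bar U)-\gamma_1\alpha\bar x_0\bar U-\frac{\sigma^2}{2\gamma_2}\Big)ds .
\end{equation}

\emph{Step 2. Completing the square.} By \eqref{ric} and \eqref{L}, for all $\zeta$ and $u$,
\begin{equation}\label{complete}
\zeta^\top\dot P^\theta\zeta+2\zeta^\top P^\theta(M_\theta\zeta+b_\theta u)+L_\theta(\zeta,u)=\frac{\big((k^\theta)^\top\zeta+a_\theta u\big)^2}{a_\theta}.
\end{equation}
Applying It\^o's formula to $\hat\xi^\top P^0\hat\xi$, and using \eqref{complete} and \eqref{dictionary}, we obtain
\begin{equation}\label{centered}
\bE\Big[\frac{\gamma_2}{2}\hat H_T^2+\int_t^TL_0(\hat\xi,\hat U)\,ds\Big]
=\bE\Big[\hat\xi_t^\top P^0_t\hat\xi_t+\int_t^T\Big(\frac{(I^A\hat\cX)^2}{\tilde a}+\frac{\sigma^2A_{11}}{\gamma_2^2}\Big)ds\Big].
\end{equation}
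For the mean, note that $2I^D=b_\alpha^\top\delta-\gamma_1\alpha\bar x_0$ and that \eqref{D} reads $\dot\delta+M_\alpha^\top\delta+2P^\alpha g=2I^Dk^\alpha/a$. Therefore
\begin{equation}\label{mean}
\begin{aligned}
&\frac{d}{ds}\big(\bar\xi^\top P^\alpha\bar\xi+\delta^\top\bar\xi\big)+L_\alpha(\bar\xi,\bar U)-\gamma_1\alpha\bar x_0\bar U\\
&\qquad=\frac{(I^B\bar\cX)^2}{a}+\frac{2I^D}{a}\big((k^\alpha)^\top\bar\xi+a\bar U\big)+\delta^\top g
=\frac{(I^B\bar\cX+I^D)^2}{a}-\frac{(I^D)^2}{a}+\delta^\top g .
\end{aligned}
\end{equation}
At time $T$ the differentiated expression equals $\gamma_2\bar H_T^2/2$. Now insert \eqref{centered} and the integral of \eqref{mean} into \eqref{J}. Apart from the two squares in the statement, what remains is
\[
\bE\Big[\hat\xi_t^\top P^0_t\hat\xi_t-\frac{\gamma_2}{2}\hat U_{t-}^2\Big]
+\Big(\bar\xi_t^\top P^\alpha_t\bar\xi_t-\frac{\gamma_2}{2}\bar U_{t-}^2\Big)+\delta_t^\top\bar\xi_t+\bE\int_t^Tf_s\,ds .
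\]
This equals $V^*$ by \eqref{dictionary} and $\xi_t=\xi_{t-}$.
\end{proof}

It remains to find the strategies for which both squares vanish.

\begin{theorem}\label{attained}
Under the assumptions of Theorem \ref{main}, exactly one $Z\in\mathscr A_t$ satisfies
\begin{equation}\label{zero}
I^A_s\hat\cX_s=0,\qquad I^B_s\bar\cX_s+I^D_s=0
\end{equation}
almost everywhere on $[t,T]\times\Omega$. It is continuous on $(t,T)$ and is given by \eqref{opt1} and \eqref{opt2}.
\end{theorem}

\begin{proof}
By \eqref{dictionary}, condition \eqref{zero} says that
\begin{equation}\label{feedback}
\hat U=-\frac{(k^0)^\top\hat\xi}{\tilde a},\qquad \bar U=-\frac{(k^\alpha)^\top\bar\xi+I^D}{a}.
\end{equation}
Substituting this into \eqref{reduced} gives a linear ODE for $\bar\xi$ and a linear SDE for $\hat\xi$, with prescribed initial values. Each has a unique solution, and the solution of the SDE has mean zero. So \eqref{zero} determines $X=H-U$ almost everywhere, and hence on $[t,T)$ by right continuity. This proves uniqueness.

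Conversely, take these solutions and set $\xi=\bar\xi+\hat\xi$. On $[t,T)$ define $U=\bar U+\hat U$ by \eqref{feedback} and put $X=H-U$. Let $X_T=0$, $U_T=H_T$ and $Z=X_{t-}-X$. Since $k^0$, $k^\alpha$ and $I^D$ are smooth, $X$ is an It\^o process on $[t,T)$ with square integrable initial value, drift and diffusion coefficient. Its only jumps, at $t$ and $T$, are square integrable. Thus $Z\in\mathscr A_t$. By \eqref{reduced}, its state process is $(X,\gamma_2U,C)^\top$, and \eqref{zero} holds for all $s\in[t,T)$.

To identify $Z$, note that $I^A\mathcal K=\tilde a$ and $I^B\mathcal K=a$ by the definition of $I_2$. Since $\cX_t=\cX_{t-}+\mathcal K\Delta Z_t$, condition \eqref{zero} at time $t$ reads
\[
I^A_t\hat\cX_{t-}+\tilde a\,\Delta\hat Z_t=0,\qquad I^B_t\bar\mu+I^D_t+a\,\Delta\bar Z_t=0 .
\]
Together with $X_T=0$ this gives \eqref{opt1}. Differentiating \eqref{zero} on $(t,T)$ and using \eqref{state}, we get
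\begin{align*}
0&=(\dot I^A+I^A\mathcal H)\hat\cX\,ds+I^A\mathcal D\,dW+\tilde a\,d\hat Z,\\
0&=\Big(\dot I^B\bar\cX+\dot I^D+I^B\big((\mathcal H+\overline{\mathcal H})\bar\cX+\mathcal G\big)\Big)\,ds+a\,d\bar Z .
\end{align*}
Solving for $dZ=d\hat Z+d\bar Z$ gives \eqref{opt2}. Finally, \eqref{state} and \eqref{opt2} together form a linear equation in $\cX$ and $\bar\cX$. It has only one square integrable solution with the initial jump \eqref{opt1}, so these formulas characterize $Z$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The coefficients were constructed in Section \ref{sec-ric}. By Proposition \ref{squares}, $J(t,Z)\ge V^*$, with equality if and only if \eqref{zero} holds almost everywhere. Theorem \ref{attained} now gives i) and ii).
\end{proof}

The bound $\gamma_1\alpha<\gamma_2\rho+\lambda$ cannot be replaced by any larger one.

\begin{proposition}\label{sharp}
Let the assumptions of Theorem \ref{main} hold, except that $a<0$. Then $V(t,\cX_{t-})=-\infty$ for every $t<T$ and every square integrable $\mathcal F_t$-measurable initial state.
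\end{proposition}

\begin{proof}
Neither \eqref{Q} nor \eqref{J} used the sign of $a$. For $0<\varepsilon<T-t$ let $n=\mathbf 1_{[t,t+\varepsilon)}$, and let $(h,c)$ solve \eqref{hc} with $\theta=\alpha$ and zero initial values. Consider the admissible strategies with $X=rn$ on $[t,T]$, where $r\in\mathbb R$. By \eqref{reduced} and \eqref{J}, their cost is a polynomial in $r$ of degree at most two, and the coefficient of $r^2$ is $Q_\alpha(h-n)$. By \eqref{Q} and \eqref{hc},
\[
Q_\alpha(h-n)=\int_t^{t+\varepsilon}\big(a-\gamma_2\rho h-\gamma_1\kappa c\big)\,ds=a\varepsilon+O(\varepsilon^2),
\]
since $h$ and $c$ are $O(\varepsilon)$ on $[t,t+\varepsilon]$. Choose $\varepsilon$ so that this is negative, and let $r\to\infty$.
\end{proof}

\section{Conclusion}\label{sec-con}

The theorem of Fu, Horst and Xia follows from the change of variables of \cite{AKU2}, the sum of squares \eqref{sos} and completion of the square. For $\gamma_2>0$, and under the rest of the standing assumption, the problem has a unique optimal strategy when $\gamma_1\alpha<\gamma_2\rho+\lambda$ and is unbounded below when $\gamma_1\alpha>\gamma_2\rho+\lambda$. We have not treated the case of equality, in which the formulas for $B$ and $\widetilde Z$ are undefined. The identity \eqref{sos} relies on constant coefficients, so time-dependent or random coefficients would need a further argument.

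\end{document}
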